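\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\USW}{\mathtt{USW}}
\newcommand{\maxUSW}{\mathtt{maxUSW}}
\newcommand{\MMS}{\mathtt{MMS}}
\newcommand{\SPOC}{\mathrm{SPOC}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ov}[1]{\overline{#1}}

\title{The Price of EF-X with Dichotomous Preferences\\ over Equal-Sized Item Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much utilitarian welfare an EF-X allocation can retain when agents have binary submodular preferences over complementary bundles of exactly $k\ge2$ items. Pyne, Viswanathan, Yang and Zick guarantee a $\frac1{k+1}$ fraction of the optimum, and show that no fraction above $\frac12$ can be guaranteed for $k=2$. We close this gap for $k=2$: some complete EF-X allocation always attains half of the optimal welfare. For $k\ge3$ we guarantee a $\frac1{k+1/3}$ fraction, and show that no fraction above $\frac1k$ is possible. For every $k\geq 2$, the fraction $\frac1k$ is attained up to an additive loss smaller than the number of agents. The same allocations give each agent $i$ utility at least $\floor{\frac{\MMS_i+1}{k+1}}$, where $\MMS_i$ is her maximin share.

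These are existence results, and we do not obtain them in polynomial time. Separately, we show that the fraction $\frac1{k+1}$, together with EF-X and our maximin share bound, is achievable in polynomial time even when the bundles have different sizes, all at most $k$.
\end{abstract}

\section{Introduction}
We study fair allocation when items are useful only in groups. A student may need both a lecture and its lab, and a computing job may need both a processor and a block of memory. Pyne, Viswanathan, Yang and Zick~\cite{PVYZ} model such settings by \emph{binary submodular preferences over complements}, or binary $\SPOC$ valuations. Each agent lists disjoint bundles of items, called complements, and values a set of items by the matroid rank of the complements it contains.

When all complements are single items, envy-freeness up to any item (EF-X) is compatible with maximum welfare~\cite{BEF}. This fails for larger complements. If all complements have size $k$, then a complete EF-X allocation with a $\frac1{k+1}$ fraction of the optimal welfare can be computed efficiently~\cite[Theorem 4.6]{PVYZ}. For $k=2$, no fraction above $\frac12$ can be guaranteed~\cite[Theorem 4.7]{PVYZ}. Thus the \emph{price of EF-X}, the worst-case ratio between the optimal welfare and the best welfare of an EF-X allocation, was known to lie between $2$ and $3$ for pairs. Is the price $k$ or $k+1$?

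\subsection{Our contribution}
Table~\ref{tab:results} summarizes our results. For complements of size exactly $k$, we show that the price of EF-X equals $2$ when $k=2$, and lies between $k$ and $k+\frac13$ when $k\ge3$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). We also show that, with $n$ agents, some EF-X allocation has welfare at least $\frac1k\maxUSW-\frac{k-1}k(n-1)$. So for every $k\geq 2$, the price is asymptotically $k$ when the optimal welfare is large compared with $n$. The allocations are complete, and they meet a maximin share bound slightly stronger than the bound $\frac{\MMS_i-k}{k+1+1/n}$ of~\cite{PVYZ}.

The ratio $k+1$ has two sources. Each allocated complement blocks up to $k$ complements of an optimal allocation. In addition, optimal complements may stay unallocated because the matroid of their owner does not let her add them. We remove most or all of this second loss by letting the owner swap them in. The swap may make her bundle attractive to a much poorer agent, and she must then give up utility. To keep such steps from cycling, we let her reserve a few unallocated items, which certify that any further gain of hers would also help a poorer agent. The main work is to pay for these reserves.

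The proofs maximize a lexicographic potential that depends on an optimal allocation, so they do not give a polynomial-time algorithm. Our one algorithmic result (Theorem~\ref{thm:poly}) keeps the fraction $\frac1{k+1}$, but removes the assumption of~\cite{PVYZ} that complements have equal size.

\begin{table}[t]
\centering\small
\caption{Fractions of the optimal welfare guaranteed by complete EF-X allocations. Entries marked $*$ are achieved in polynomial time.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Complement size} & \textbf{In \cite{PVYZ}} & \textbf{This paper} & \textbf{Cannot exceed}\\
\midrule
exactly $2$ & $\frac13$ $*$ & $\frac12$ & $\frac12$ \cite{PVYZ}\\
exactly $k\ge3$ & $\frac1{k+1}$ $*$ & $\frac1{k+1/3}$, and $\frac1k$ with additive loss $<n$ & $\frac1k$ (Theorem~\ref{thm:lower})\\
at most $k$ & -- & $\frac1{k+1}$ $*$ & $\frac1k$ (Theorem~\ref{thm:lower})\\
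\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The closest work is~\cite{PVYZ}. We use its model, refine its counting arguments for welfare and maximin shares, and generalize its lower bound instance. EF-X is due to Caragiannis et al.~\cite{CKMPSW}. Bu, Song and Yu~\cite{BSY} compute complete EF-X allocations for all valuations with binary marginals, a class that contains binary $\SPOC$ valuations, but they give no welfare guarantee. Their algorithm builds on the minimal envied subsets of Chaudhury et al.~\cite{CKMS}, as does our Theorem~\ref{thm:poly}. The price of fairness for additive valuations is studied in~\cite{BLMS,BLLST}. Caragiannis, Gravin and Huang~\cite{CGH} use an optimal allocation as a guide to a partial EF-X allocation with high Nash welfare.

Without fairness, welfare maximization for binary $\SPOC_k$ agents is a $(k+1)$-matchoid problem. It can therefore be approximated within $\frac{k+1}2+\epsilon$~\cite{LSV}, and within $(\frac14+o(1))k$ by the randomized algorithm of Hajiaghayi and Mittal~\cite{HM}. By Theorem~\ref{thm:lower}, no ratio below $k$ is compatible with EF-X.

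The idea of removing the blockers of a desired bundle one at a time, with progress measured by a lexicographic signature, comes from Haxell's alternating trees~\cite{Haxell} and their use in max-min allocation~\cite{AFS}.

\section{Preliminaries}
There is a set $N$ of $n$ agents and a set $G$ of $m$ items. We write $Y-Z$ for set difference, and $Y+g$ and $Y-g$ for adding and removing one element.

\paragraph{Valuations.} Fix $k\ge2$. A \emph{binary $\SPOC_k$} agent $i$ has a list $\mathcal L_i$ of pairwise disjoint nonempty sets of at most $k$ items, called her \emph{complements}, and a matroid on $\mathcal L_i$ (see~\cite{Oxley} for matroid theory). Her value $v_i(Y)$ for $Y\subseteq G$ is the rank of $\{C\in\mathcal L_i:C\subseteq Y\}$. She is \emph{purely complementary} if all her complements have exactly $k$ items. For $I\subseteq\mathcal L_i$, let $\ov I$ be the union of the members of $I$. A complement $C\in\mathcal L_i-I$ \emph{extends} $I$ if $I+C$ is independent. We use two facts repeatedly.
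\begin{description}
\item[(F1)] $v_i(Y-Z)\ge v_i(Y)-|Y\cap Z|$, because each item lies in at most one complement of $i$.
\item[(F2)] If $I$ is independent and $|I|\le t\le v_i(Y)$, then $I$ can be enlarged to an independent set of size $t$ by adding complements contained in $Y$. This is the matroid exchange property.
\end{description}

\paragraph{Fairness and efficiency.} An \emph{allocation} $X$ gives pairwise disjoint bundles $X_i\subseteq G$ to the agents. It is \emph{complete} if every item is allocated. Agent $i$ \emph{envies} a set $Y$ if $v_i(Y)>v_i(X_i)$. The allocation is \emph{EF-X} if no agent envies a proper subset of any bundle. It is \emph{EF-$\ell$} if for all $i,j$ there is a set $Z$ of at most $\ell$ items such that $i$ does not envy $X_j-Z$. EF-X implies EF-$\ell$ for all $\ell\ge1$.

The \emph{maximin share} $\MMS_i$ is the largest $\mu$ such that $G$ can be partitioned into $n$ sets, each worth at least $\mu$ to $i$. The \emph{utilitarian welfare} is $\USW(X)=\sum_iv_i(X_i)$, and $\maxUSW$ is its maximum over all allocations.

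By the next lemma, it suffices to construct partial allocations. The lemma follows from the update rules of~\cite{BSY}; see also~\cite[Theorem 4.5]{PVYZ}. A proof is in the appendix.

\begin{lemma}\label{lem:complete}
For binary $\SPOC_k$ agents, every EF-X allocation can be turned in polynomial time into a complete EF-X allocation in which no agent has lower utility.
\end{lemma}

All our maximin share bounds come from the following count.

\begin{lemma}\label{lem:mms}
Let $s\ge0$ be an integer. Suppose that $W\subseteq G$ meets fewer than $nk(s+1)$ complements of agent $i$, and that $v_i(G-W)\le s$. Then $s\ge\floor{\frac{\MMS_i+1}{k+1}}$.
\end{lemma}
\begin{proof}
Each of the $n$ parts of a maximin partition contains $\MMS_i$ independent complements, and at most $s$ of these avoid $W$. Hence $n(\MMS_i-s)<nk(s+1)$. This gives $\MMS_i+1\le(k+1)s+k<(k+1)(s+1)$.
\end{proof}

\section{Fair and Efficient Allocations for Purely Complementary Agents}\label{sec:pure}
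Throughout this section all agents are purely complementary. Put $\gamma=0$ if $k=2$, and $\gamma=\frac13$ if $k\ge3$.

\begin{theorem}\label{thm:main}
Every instance with purely complementary binary $\SPOC_k$ agents has a complete EF-X allocation $X$ such that
\[
\USW(X)\ge\max\left\{\frac{\maxUSW}{k+\gamma},\ \frac{\maxUSW-(k-1)(n-1)}{k}\right\}
\]
and $v_i(X_i)\ge\floor{\frac{\MMS_i+1}{k+1}}$ for every agent $i$.
\end{theorem}

We prove the two welfare bounds separately, in Propositions~\ref{prop:add} and~\ref{prop:mult}. Both proofs use the following setup.

\paragraph{Assignments.} An \emph{assignment} $A$ gives each agent $i$ an independent set $A_i\subseteq\mathcal L_i$ such that the bundles $X_i=\ov{A_i}$ are pairwise disjoint. The \emph{level} of $i$ is $a_i=|A_i|=v_i(X_i)$. To \emph{trim} an agent to level $t$ is to discard her complements until $t$ remain.

An assignment is \emph{fair} if no agent $i$ envies a bundle $X_j$ with $a_j\ge a_i+2$. A fair assignment is EF-X. Indeed, if $a_j\le a_i+1$, then a proper subset of $X_j$ has fewer than $k(a_i+1)$ items, so it is worth at most $a_i$ to $i$.

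Fix an assignment $O$ with $\sum_i|O_i|=\maxUSW$. The members of $O_i$ are the \emph{native} complements of $i$. Let $h_i=|A_i\cap O_i|$.

\paragraph{Reserves.} Besides her bundle, each agent $i$ has a possibly empty \emph{reserve} $K_i$. The reserves are pairwise disjoint sets of unassigned items, and they play no role in envy. An item is \emph{free} if it is neither assigned nor reserved, and $P$ denotes the set of free items. Let $f_i$ be the number of native complements of $i$ contained in $P$, and define the \emph{deficit} of $i$ as
\[
\delta_i=f_i+|K_i|-(k-1)h_i.
\]

\begin{lemma}\label{lem:count}
For every assignment with reserves, $\maxUSW\le k\sum_ia_i+\sum_i\delta_i$.
\end{lemma}
\begin{proof}
The complements in $O$ are pairwise disjoint. Each of them lies in $P$, meets a reserve, or meets an assigned complement. An assigned complement meets at most $k$ of them, and meets exactly one if it is native to its holder.
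\end{proof}

\paragraph{Signatures.} Each proof specifies a finite family of \emph{states}. A state is an assignment with reserves in which some agents carry certificates. Each proof also specifies a number $b_t$ that depends only on the agents of level $t$. Let $c_t$ be the number of agents of level $t$, and let $p_t$ be the sum of $h_i$ over these agents. The \emph{signature} of a state is
\[
(\sigma_0,\sigma_1,\dots,\sigma_m),\qquad\text{where }\sigma_t=(b_t,-c_t,p_t).
\]
Triples and signatures are compared lexicographically. In both proofs the empty assignment is a state, so we may fix a state $S$ of maximum signature.

Two states \emph{agree below level $t$} if they have the same agents at levels less than $t$, with the same complements, reserves and certificates. We use the maximality of $S$ only in the following form:
\begin{equation}\label{eq:max}
\text{no state agrees with $S$ below level $t$ and has a larger $\sigma_t$.}
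\end{equation}
To \emph{cancel} an agent's reserve is to make it empty and drop her certificate.

\paragraph{Maximin shares.} For $s\ge0$, trim every agent above level $s+1$ to level $s+1$ and cancel all reserves above level $s$. Let $W_s$ be the set of items that are then assigned or reserved.

In both proofs, reserves have at most $k$ items and agents of level $0$ have empty reserves. So each agent contributes at most $k(s+1)$ items to $W_s$. If $a_i=s$, then the items contributed by $i$ meet at most $s+|K_i|<k(s+1)$ of her own complements. Lemma~\ref{lem:mms} therefore gives
\begin{equation}\label{eq:mms}
\text{if $a_i=s$ and $i$ does not envy $G-W_s$, then $a_i\ge\floor{\tfrac{\MMS_i+1}{k+1}}$.}
\end{equation}

\subsection{The Factor $k$ up to an Additive Loss}\label{sec:add}

\begin{proposition}\label{prop:add}
There is a fair assignment with $\maxUSW\le k\sum_ia_i+(k-1)(n-1)$ and $a_i\ge\floor{\frac{\MMS_i+1}{k+1}}$ for all $i$.
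\end{proposition}

In this subsection, a \emph{state} is an assignment with reserves in which every agent $u$ with $K_u\neq\emptyset$ carries a \emph{claim} $(w,C)$. Here $w$ is an agent of level $a_u-1$, and $C$ is a complement that extends $A_w$ and satisfies
\[
K_u\subsetneq C\subseteq X_u\cup K_u.
\]
Thus $u$ is in the process of vacating $C$ for $w$, and $|K_u|\le k-1$. The assignment is not required to be fair. Let $b_t$ be the total size of the reserves of the agents of level $t$.

Cancelling a reserve always leaves a state. Once all reserves above level $s$ are cancelled, no claim names an agent of level $s$ or more.

\begin{lemma}\label{lem:grow}
Let $w$ be an agent of level $s$ in $S$, and let $S'$ be a state that agrees with $S$ below level $s+1$. Then no complement consisting of free items of $S'$ extends $A_w$.
\end{lemma}
\begin{proof}
We use induction on $s$. Suppose that $C$ is such a complement, and cancel all reserves of $S'$ above level $s$. If $K_w=\emptyset$, add $C$ to $A_w$. This keeps $b_s$ and lowers $c_s$, contradicting~\eqref{eq:max}. In particular, this settles $s=0$.

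Otherwise let $(z,D)$ be the claim of $w$, and choose $E\in A_w$ that meets $D$. Replace $A_w$ by $A_w+C-E$, and add $D\cap E$ to $K_w$. If the new reserve is a proper subset of $D$, we have a state with a larger $b_s$, contradicting~\eqref{eq:max}. If it equals $D$, cancel it. Then $D$ is free in a state that agrees with $S$ below level $s$. This contradicts the induction hypothesis for $z$.
\end{proof}

\begin{lemma}\label{lem:addfair}
The assignment of $S$ is fair.
\end{lemma}
\begin{proof}
Suppose that an agent $w$ of level $s$ envies $X_u$, where $a_u\ge s+2$. By (F2), some complement $C\subseteq X_u$ extends $A_w$. Cancel all reserves above level $s+1$. Trim $u$ to level $s+1$, discarding at least one complement that meets $C$. The resulting state agrees with $S$ below level $s+1$, so by Lemma~\ref{lem:grow} some item of $C$ is still assigned to $u$. Give $u$ the other items of $C$ as her reserve, with the claim $(w,C)$. This increases $b_{s+1}$, contradicting~\eqref{eq:max}.
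\end{proof}

\begin{lemma}\label{lem:addnative}
In $S$ we have $f_i=0$ for every agent $i$.
\end{lemma}
\begin{proof}
Suppose that $C\in O_i$ is contained in $P$, and let $s=a_i$. By Lemma~\ref{lem:grow}, $A_i+C$ is dependent. Its unique circuit is not contained in the independent set $O_i$. So $A_i+C-E$ is independent for some $E\in A_i-O_i$. Cancel all reserves above level $s$ and make this exchange.

If $i$ has a claim $(z,D)$, add $D\cap E$ to $K_i$. The new reserve cannot equal $D$, since cancelling it would then contradict Lemma~\ref{lem:grow} for $z$. So we obtain a state in which $b_s$ has not decreased, $c_s$ is unchanged and $p_s$ has increased. This contradicts~\eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
The assignment of $S$ is fair by Lemma~\ref{lem:addfair}. By Lemma~\ref{lem:addnative}, $\delta_i\le|K_i|\le k-1$ for all $i$, and an agent of minimum level has no reserve. Lemma~\ref{lem:count} now gives the welfare bound. The operation that defines $W_s$ yields a state that agrees with $S$ below level $s+1$. By Lemma~\ref{lem:grow} and (F2), no agent of level $s$ envies $G-W_s$, so~\eqref{eq:mms} applies.
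\end{proof}

\subsection{The Factor $k+\gamma$}\label{sec:mult}

\begin{proposition}\label{prop:mult}
There is a fair assignment with $\maxUSW\le(k+\gamma)\sum_ia_i$ and $a_i\ge\floor{\frac{\MMS_i+1}{k+1}}$ for all $i$.
\end{proposition}

The additive loss above comes from agents who keep a reserve but hold no native complement. We now allow reserves only for agents who hold native complements, and call these agents \emph{anchored}. Since other agents can no longer store partial progress, a certificate must describe a complete rearrangement of the poorer agents.

Consider an assignment with reserves and a set of anchored agents. Let
\[
F_t=\bigcup_{j:\,a_j<t}(X_j\cup K_j).
\]

\begin{definition}[Key]\label{def:key}
Let $0\le r<t$ and $\tau=t-r$. A set $Z\subseteq G-F_t$ is an \emph{$r$-key at level $t$} if there is an unanchored agent $z$ of level $\tau-1$ with the following property. Every agent $j$ in
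\[
J=\{z\}\cup\{j:\tau\le a_j<t\}
\]
has an independent set $B_j$ of $\tau$ complements such that
\begin{description}
\item[(K1)] the sets $\ov{B_j}$ are pairwise disjoint subsets of $Z\cup\bigcup_{j\in J}(X_j\cup K_j)$, and
\item[(K2)] no agent of level at most $\tau-2$ envies any $\ov{B_j}$.
\end{description}
\end{definition}

In words, the items of $Z$ allow us to raise $z$ to level $\tau$. After that, richer agents need to keep only $\tau$ complements, so each of them can afford to lose $r$. Whether $Z$ is a key at level $t$ depends only on the agents below level $t$.

\begin{definition}[State]\label{def:state}
In this subsection, a \emph{state} is a \emph{fair} assignment with reserves, together with a set of anchored agents. Unanchored agents have empty reserves. An anchored agent $u$ of level $t$ satisfies $h_u\ge\floor{\gamma(t+1)}+1$, and carries an $r_u$-key $Z_u$ at level $t$. Her anchor is of one of two types:
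\begin{description}
\item[Light:] $|K_u|\le k-1$, \ $|Z_u-X_u-K_u|\le r_u$ \ and \ $|Z_u|\le2r_u+k$.
\item[Heavy] (allowed only if $k\ge3$): $|K_u|\le k$ \ and \ $|Z_u-X_u-K_u|\le r_u-1$.
\end{description}
Let $b_t$ be the number of anchored agents of level $t$.
\end{definition}

Cancelling the reserve of an agent makes her unanchored. An anchor at level $t$ stays valid as long as its agent and the agents below level $t$ are unchanged and its reserve stays unassigned. Below, all notation refers to the state $S$ of maximum signature. We first show that no key can actually be used in $S$.

\begin{lemma}\label{lem:use}
Let $Z$ be an $r$-key at level $t$, and let $\tau=t-r$. It is impossible to give every agent $j$ of level at least $t$ an independent set $B_j$ of size $\tau$ so that the sets $\ov{B_j}$ are pairwise disjoint, avoid $F_t\cup Z$, and are envied by no agent of level at most $\tau-2$.
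\end{lemma}
\begin{proof}
Suppose that such sets exist, and combine them with the sets from Definition~\ref{def:key}. Then $z$ and all agents of level at least $\tau$ receive disjoint bundles of level $\tau$. We make these agents unanchored, and leave all other agents as they are.

The new bundles avoid the bundles and reserves of the other agents, and no agent of level at most $\tau-2$ envies them. So the new assignment is fair. The remaining anchors have level at most $\tau-1$, and they stay valid because nothing has changed below level $\tau-1$. Since $z$ was unanchored, $b_{\tau-1}$ is unchanged, while $c_{\tau-1}$ has decreased. This contradicts~\eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $Z$ be an $r$-key at level $t$. Let $u$ be an agent of level at least $t$ with $|Z-X_u-K_u-P|\le r$. If no agent of level at most $t-2$ envies the set $Y\subseteq X_u\cup K_u\cup P$, then $v_u(Y-Z)<t-r$.
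\end{lemma}
\begin{proof}
Otherwise give $u$ an independent set of $t-r$ complements inside $Y-Z$. Every other agent of level at least $t$ holds at most $r$ items of $Z$, so she can keep $t-r$ complements that avoid $Z$. By fairness, no agent of level at most $t-r-2$ envies what she keeps. This contradicts Lemma~\ref{lem:use}.
\end{proof}

Next we show that envy produces a key. This is the step where $k=2$ is special: a key grows by at most two items for each level of descent.

\begin{lemma}\label{lem:key}
Suppose that $Y\subseteq G-F_t$ is envied by an agent of level less than $t$. Then, for some $r$, there is an $r$-key $Z$ at level $t$ such that no agent of level at most $t-r-2$ envies $Y$, and one of the following holds:
\begin{description}
\item[(a)] $|Z-Y|\le r$ and $|Z|\le2r+k$;
\item[(b)] $k\ge3$ and $|Z-Y|\le r-1$.
\end{description}
\end{lemma}
\begin{proof}
We use induction on $t$. Let $w$ be an agent of minimum level among those who envy $Y$, and let $s=a_w<t$. In all cases below we will have $t-r\le s+1$, so no agent of level at most $t-r-2$ envies $Y$. By (F2), choose a complement $C\subseteq Y$ that extends $A_w$. Put
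\[
Y'=\begin{cases}X_w\cup Y&\text{if }k=2,\\ X_w\cup C&\text{if }k\ge3.\end{cases}
\]
Note that $Y'\subseteq G-F_s$.

\medskip\noindent\textbf{Case 1:} $w$ is unanchored, and no agent of level less than $s$ envies $Y'$. This is always the case when $s=0$. Take $Z=C$, $\tau=s+1$, $r=t-\tau$, $z=w$ and $B_w=A_w+C$. Trim the other members of $J$ to level $\tau$. Condition (K1) is clear. Condition (K2) follows from fairness and from $\ov{B_w}\subseteq Y'$. So $Z$ is an $r$-key, and (a) holds.

\medskip\noindent\textbf{Case 2:} $w$ is anchored, or some agent of level less than $s$ envies $Y'$. If such an agent exists, apply the induction hypothesis to $Y'$ at level $s$. Otherwise take the key of $w$. Either way we obtain an $r'$-key $Z'$ at level $s$ such that, with $\tau=s-r'$,
\begin{enumerate}
\item[(i)] $|Z'-Y'-K_w|\le r'$;
\item[(ii)] no agent of level at most $\tau-2$ envies $Y'$;
\item[(iii)] $|Z'|\le2r'+2$ if $k=2$.
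\end{enumerate}
Let $r=t-\tau$, so that $r\ge r'+1$. We keep the agent $z$ and the sets $B_j$ that certify $Z'$. It remains to choose $B_j$ for the agents with $s\le a_j<t$.

If $j\ne w$, then $X_j$ is disjoint from $Y'\cup K_w$. By (i), $j$ has $\tau$ complements that avoid $Z'$, and we let them form $B_j$. They satisfy (K2) by fairness. For $w$, we will choose an independent set $B_w$ of size $\tau$ that satisfies (K2) and has $\ov{B_w}\subseteq(X_w\cup Y)-Z'$. We then put
\[
Z=(Z'\cup\ov{B_w})-F_t.
\]
The new sets $\ov{B_j}$ are pairwise disjoint. They avoid $Z'\cup F_s$, so they are disjoint from the old ones. Every item of $Z'\cap F_t$ is held or reserved by an agent with level in $[s,t)$. Hence (K1) holds, and $Z$ is an $r$-key at level $t$. Since $Y'\cup K_w\subseteq Y\cup F_t$, property (i) gives
\[
|Z-Y|\le r'\le r-1.
\]

\emph{Choice of $B_w$ when $k\ge3$.} Deleting $C$ from $Y$ destroys only one complement of $w$, so $v_w(Y-C)\ge s$. The set $Y-C$ is disjoint from $Y'\cup K_w$. By (i) and (F1), $v_w(Y-C-Z')\ge s-r'=\tau$. Choose $B_w$ inside $Y-C-Z'$. It satisfies (K2) because no agent below level $s$ envies $Y$. Thus (b) holds.

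\emph{Choice of $B_w$ when $k=2$.} Any choice with $\ov{B_w}\subseteq Y'$ satisfies (K2), by (ii). Let $\alpha=|Z'\cap X_w|$. At least $s-\alpha$ members of $A_w$ avoid $Z'$. If $\alpha\le r'$, let $B_w$ consist of $\tau$ of them. Then $|Z|\le|Z'|\le2r+2$.

Now suppose that $\alpha\ge r'+1$. By (iii), $|Z'\cap Y|\le2r'+2-\alpha\le r'+1$. By (F1),
\[
v_w(Y-Z')\ge(s+1)-(r'+1)=\tau.
\]
By (F2), we can form $B_w$ from members of $A_w$ that avoid $Z'$ and at most $\tau-(s-\alpha)=\alpha-r'$ complements inside $Y-Z'$. Therefore
\[
|Z|\le(2r'+2-\alpha)+2(\alpha-r')=\alpha+2\le2r'+4\le2r+2.
\]
In both situations (a) holds.
\end{proof}

\begin{lemma}\label{lem:pool}
No agent of level $s$ envies $G-W_s$. In particular, no agent envies $P$. Moreover, $v_u(P)\le a_u-1$ if $u$ has a light anchor, and $v_u(P)\le a_u-2$ if $u$ has a heavy anchor.
\end{lemma}
\begin{proof}
Suppose that an agent of level $s$ envies $Y=G-W_s$, and let $t=s+1$. As $F_t\subseteq W_s$, Lemma~\ref{lem:key} gives an $r$-key $Z$ at level $t$ with $|Z\cap W_s|\le r$. Every agent of level at least $t$ holds $t$ complements inside $W_s$, and at least $t-r$ of them avoid $Z$. By fairness, this contradicts Lemma~\ref{lem:use}. The second statement follows since $P\subseteq G-W_s$.

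For anchored $u$, Lemma~\ref{lem:block} with $Y=P$ now gives $v_u(P-Z_u)\le a_u-r_u-1$. Also, $|Z_u\cap P|$ is at most $r_u$ for a light anchor, and at most $r_u-1$ for a heavy one. Apply (F1).
\end{proof}

The next lemma shows that a key of size at most $2r+k$ never needs a reserve of more than $k-1$ items, however many complements its agent exchanges.

\begin{lemma}\label{lem:light}
Let $Z$ be an $r$-key at level $t$ with $|Z|\le2r+k$, and let $u$ be an agent of level at least $t$. Let $Y\subseteq X_u\cup K_u\cup P$ satisfy $|Z-Y|\le r$. Let $I$ be an independent set of $t$ complements of $u$ inside $Y$ such that no agent of level at most $t-2$ envies $\ov I$. Then there is a set $K\subseteq Y-\ov I$ with $|K|\le k-1$ and $|Z-\ov I-K|\le r$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}, $v_u(\ov I-Z)<t-r$. By (F1), $|Z\cap\ov I|\ge r+1$, and so $|Z-\ov I|\le r+k-1$. Let $R=(Z\cap Y)-\ov I$. If $|R|\le k-1$, take $K=R$; then $Z-\ov I-K=Z-Y$. Otherwise take any $k-1$ items of $R$.
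\end{proof}

We can now show that an agent may swap in native complements without creating unfairness, provided that she ends up with enough of them.

\begin{lemma}\label{lem:swap}
Let $B$ be an independent set of $a_u$ complements of $u$ inside $X_u\cup P$, of which at least $\floor{\gamma a_u}+1$ are native. Then no agent of level at most $a_u-2$ envies $\ov B$.
\end{lemma}
\begin{proof}
Suppose otherwise. Order $B$ with the native complements first. Let $Q$ be the shortest initial segment such that $Y=\ov Q$ is envied by an agent of level at most $|Q|-2$. Let $E$ be the last member of $Q$, let $I=Q-E$, and let $t=|I|$. Then $1\le t<a_u$. By the choice of $Q$, no agent of level at most $t-2$ envies $\ov I$. The number of native complements in $I$ is at least
\[
\min\{t,\ \floor{\gamma a_u}+1\}\ge\floor{\gamma(t+1)}+1,
\]
where we used $t+1\le a_u$, and $\floor{(t+1)/3}+1\le t$ for $t\ge1$.

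The set $Y$ avoids $F_t$ and is envied by an agent below level $t$. Let $Z$ be the $r$-key at level $t$ given by Lemma~\ref{lem:key}. In case (a) of that lemma, take $K$ from Lemma~\ref{lem:light}. In case (b), take $K=E$.

Cancel all reserves above level $t$, and trim all agents above level $t$ other than $u$ to level $t$. Give $u$ the set $I$, the reserve $K$ and the key $Z$. The new assignment is fair. The anchor of $u$ is light in case (a) and heavy in case (b), and all anchors of $S$ at levels at most $t$ stay valid. So we have a state that agrees with $S$ below level $t$ and has a larger $b_t$. This contradicts~\eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:deficit}
Every agent $u$ satisfies $\delta_u\le\gamma a_u$.
\end{lemma}
\begin{proof}
Let $t=a_u$. Since $O_u$ is independent, $f_u\le v_u(P)$.

\medskip\noindent\textbf{Case 1:} $u$ has a heavy anchor. Then $k\ge3$ and $h_u\ge\floor{(t+1)/3}+1\ge\frac{t-1}3+1$. By Lemma~\ref{lem:pool},
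\[
\delta_u\le(t-2)+k-(k-1)h_u=t-1-(k-1)(h_u-1)\le t-1-\tfrac23(t-1)\le\tfrac t3.
\]

\noindent\textbf{Case 2:} $u$ has no heavy anchor, and $h_u=t$. We again use Lemma~\ref{lem:pool}. If $u$ is unanchored, then $\delta_u\le t-(k-1)t\le0$. If $u$ has a light anchor, then $t\ge1$ and $\delta_u\le(t-1)+(k-1)-(k-1)t\le0$.

\medskip\noindent\textbf{Case 3:} $u$ has no heavy anchor, and $h_u<t$. Here $|K_u|\le(k-1)h_u$, so $\delta_u\le f_u$. Suppose for contradiction that $f_u\ge\floor{\gamma t}+1$. Let $d=\min\{t,h_u+f_u\}$. Then $d>h_u$ and $d\ge\floor{\gamma t}+1$. Choose $d$ native complements of $u$ inside $X_u\cup P$. By (F2), enlarge them with members of $A_u$ to an independent set $B$ of size $t$.

Cancel all reserves above level $t$, and replace $A_u$ by $B$. By Lemma~\ref{lem:swap}, the new assignment is fair. If $u$ has a light anchor, she keeps her key and takes the reserve given by Lemma~\ref{lem:light} for $Z=Z_u$, $I=B$ and $Y=X_u\cup K_u\cup\ov B$. Her anchor is then still light. We obtain a state that agrees with $S$ below level $t$, has the same $b_t$ and $c_t$, and has a larger $p_t$. This contradicts~\eqref{eq:max}.
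\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
The assignment of $S$ is fair by definition. Lemmas~\ref{lem:count} and~\ref{lem:deficit} give the welfare bound. Lemma~\ref{lem:pool} and~\eqref{eq:mms} give the maximin share bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Of the assignments in Propositions~\ref{prop:add} and~\ref{prop:mult}, take the one with larger welfare. It is fair, hence EF-X, and it satisfies all the stated bounds. Complete it using Lemma~\ref{lem:complete}.
\end{proof}

\subsection{The Factor $k$ Cannot Be Improved}
The following theorem extends~\cite[Theorem 4.7]{PVYZ} from $k=2$ to all $k$. It shows that the first bound in Theorem~\ref{thm:main} is optimal for $k=2$, and that the coefficient $\frac1k$ in the second bound is optimal for every $k\ge2$.

\begin{theorem}\label{thm:lower}
For all $k\ge2$, $\ell\ge1$ and $\epsilon>0$, there is an $n$ with the following property. There are instances with $n$ purely complementary binary $\SPOC_k$ agents and arbitrarily large $\maxUSW$ in which every EF-$\ell$ allocation $X$ has $\USW(X)\le(\frac1k+\epsilon)\maxUSW$.
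\end{theorem}
\begin{proof}
Take $T$ blocks of items. Each block consists of $q\ge k$ \emph{rows} of $k$ items, and one item in each row is its \emph{head}. All matroids are free, so an agent's value is the number of her complements that she receives.

Agent $1$ has all $Tq$ rows as complements, so $\maxUSW\ge Tq$. For every $k$-element set $R\subseteq\{1,\dots,q\}$ there are $p$ further agents of \emph{type} $R$. Each of them has one complement in every block, consisting of the heads of the rows indexed by $R$.

Let $X$ be EF-$\ell$. The agents of type $R$ have total utility at most $T$, so one of them has utility at most $T/p$. By (F1), she values $X_1$ at most $T/p+\ell$. Call a block \emph{full} if $X_1$ contains at least $k$ of its rows. In a full block, $X_1$ contains a complement of some type. Hence at most $\binom qk(T/p+\ell)$ blocks are full.

Every complement contains a head, so each block contributes at most $q$ to the welfare. A block that is not full contributes at most $k-1$ through agent $1$, and at most $q/k$ through the other agents. Therefore
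\[
\frac{\USW(X)}{\maxUSW}\le\frac1k+\frac{k-1}q+\binom qk\left(\frac1p+\frac\ell T\right).
\]
Choose $q$ large and then $p$ large, which fixes $n$. The right-hand side is then at most $\frac1k+\epsilon$ for all sufficiently large $T$.
\end{proof}

\section{Computing Fair Allocations for Complements of Different Sizes}
We now drop the assumption that agents are purely complementary. The lists $\mathcal L_i$ are part of the input, and the matroids are given by independence oracles.

\begin{theorem}\label{thm:poly}
For binary $\SPOC_k$ agents, one can compute in polynomial time a complete EF-X allocation $X$ with $\USW(X)\ge\frac1{k+1}\maxUSW$ and $v_i(X_i)\ge\floor{\frac{\MMS_i+1}{k+1}}$ for every agent $i$.
\end{theorem}
\begin{proof}
We modify Algorithm 3 of~\cite{PVYZ} so that it selects by the size of the envied set, instead of by the utility of the envious agent. Start with empty bundles, and let $P$ be the set of unallocated items. While some agent envies $P$, choose an agent $i$ and a set $Y\subseteq P$ that she envies, with $|Y|$ minimum over all such pairs. Give $Y$ to $i$, and return her old bundle to $P$.

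\emph{Running time.} By minimality, $Y$ is the union of $v_i(X_i)+1$ independent complements of $i$. We can find it by running the matroid greedy algorithm for each agent, with weight $|C|$ on the complement $C$. Each iteration raises the welfare by $1$, so there are at most $m$ iterations.

\emph{EF-X.} When $Y$ is chosen, no agent envies a proper subset of it. This stays true because utilities never decrease.

\emph{Welfare.} Let $X$ be the final allocation. At most $k\,\USW(X)$ items are allocated, so at most that many complements of an optimal assignment contain an allocated item. Among the optimal complements of agent $i$, at most $v_i(P)\le v_i(X_i)$ lie in $P$. Hence $\maxUSW\le(k+1)\USW(X)$.

\emph{Maximin shares.} Let $s$ be the final utility of agent $i$. Consider the first moment at which a set of more than $k(s+1)$ items is about to be chosen, or the end of the run if there is no such moment. Let $W$ be the set of items allocated at that moment. Every bundle has at most $k(s+1)$ items, and the bundle of $i$ meets at most $s$ of her complements. So $W$ meets fewer than $nk(s+1)$ complements of $i$. Also $v_i(G-W)\le s$, since otherwise $i$ would envy an unallocated set of at most $k(s+1)$ items. Lemma~\ref{lem:mms} gives the bound.

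Finally, complete the allocation using Lemma~\ref{lem:complete}.
\end{proof}

\section{Conclusions and Future Work}
For purely complementary binary $\SPOC_k$ agents, the price of EF-X is exactly $2$ when $k=2$. For $k\ge3$ it lies in $[k,k+\frac13]$, and it tends to $k$ as the optimal welfare per agent grows. We have not determined whether it is exactly $k$ for $k\ge3$. Our argument for pairs does not extend directly, because for larger complements the bound on the size of a key can grow geometrically with its depth. It also remains open whether a fraction above $\frac1{k+1}$ can be attained together with EF-X in polynomial time, and whether Theorem~\ref{thm:main} holds for complements of different sizes.

\appendix
\section{Missing Proof from Section 2}
\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The argument follows~\cite{BSY}. Let $X$ be EF-X, and let $g$ be an unallocated item. If there is an agent $j$ such that nobody envies $X_j+g$, give $g$ to $j$. This preserves EF-X.

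Otherwise, for every agent $j$, choose an inclusion-minimal envied set $Y_j\subseteq X_j+g$ and an agent $\pi(j)$ who envies it. Such a set can be found by deleting items one at a time. The map $\pi:N\to N$ has a cycle, possibly of length one. Fix an agent $j_0$ on the cycle. Give $Y_{j_0}$ to $\pi(j_0)$, and give $X_j$ to $\pi(j)$ for every other agent $j$ on the cycle. Any remaining items of $X_{j_0}+g$ become unallocated.

Agent $\pi(j_0)$ strictly gains. No other agent loses, because (F1) gives
\[
v_{\pi(j)}(X_j)\ge v_{\pi(j)}(Y_j)-1\ge v_{\pi(j)}(X_{\pi(j)}).
\]
Every bundle is now either an old bundle or the minimal envied set $Y_{j_0}$. So no agent envies a proper subset of a bundle, and the allocation is EF-X.

Steps of the second kind raise the welfare, so there are at most $m$ of them. There are at most $m$ consecutive steps of the first kind. Hence all items are allocated after $O(m^2)$ steps.
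\end{proof}

\end{document}
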